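# WORST-CASE EXPONENTS FOR PARAMETER TRACKING UNDER TIME-AVERAGED NOISE MOMENTS OF UNKNOWN ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the model $y_n=\varphi_n^\tau\theta_n+v_n$, measure the error, the noise and the parameter variation by time-averaged moments of order $\alpha$. For a given regressor sequence, let $\Gamma_\alpha\ge1$ be the best worst-case error gain of any estimator. An estimator has exponent $R(\alpha)$ if $R(\alpha)$ is the infimum of the powers of $\Gamma_\alpha$ that bound its gain, up to a constant, for all regressor sequences. We determine exactly which exponents one estimator can achieve for several $\alpha$ at once. No estimator has exponent 1 at two different orders. The largest exponent over $\alpha\ge1$ is 3 for the best LMS-like algorithm with $0\le\mu_n\|\varphi_n\|^2\le1$, is $3/2$ for the Kalman filter with unit weights, and is $\sqrt2$ for the best of all estimators. The lower bounds also hold in expectation, with i.i.d. regressors and error moments of any lower order.

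## § 1. Introduction

A tracking algorithm is usually chosen before one knows whether the parameter will creep steadily or jump now and then. High moments of the parameter variation describe the first behaviour well, and low moments the second. One therefore wants a single algorithm with good bounds for moments of every order.

Consider
$$y_n=\varphi_n^\tau\theta_n+v_n,\qquad w_{n+1}=\theta_{n+1}-\theta_n,\qquad n\ge0,\tag{1.1}$$
with $\varphi_n,\theta_n\in\mathbb R^r$. Write $\tilde\theta_n=\theta_n-\hat\theta_n$ for the error and $d_n=(v_n^2+\|w_{n+1}\|^2)^{1/2}$ for the size of the disturbance. Chen, Guo and Zhang (1991) study the LMS-like algorithms
$$\hat\theta_{n+1}=\hat\theta_n+\mu_n\varphi_n(y_n-\varphi_n^\tau\hat\theta_n),\qquad 0\le\mu_n\|\varphi_n\|^2\le1.\tag{1.2}$$
They assume bounded step sizes and the conditional richness condition
$$E\Big\{\sum_{k=m+1}^{m+h}\mu_k\varphi_k\varphi_k^\tau\,\Big|\,\mathscr F_m\Big\}\ge\omega_m^{-1}I,\tag{1.3}$$
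where $\omega_m\ge1$ is dominated by a stable random recursion. For every $\alpha>0$ and $\beta<\alpha$, they bound the $\beta$-th moment of the error by the $\alpha$-th moment of the disturbance. They do so in expectation and, under a further moment restriction, in time average. The algorithm does not depend on $\alpha$. Guo (1990) had obtained bounds of this kind for the Kalman filter, which with unit weights reads
$$\hat\theta_{n+1}=\hat\theta_n+\bar P_n\varphi_n(y_n-\varphi_n^\tau\hat\theta_n),\quad \bar P_n=(P_n^{-1}+\varphi_n\varphi_n^\tau)^{-1},\quad P_{n+1}=\bar P_n+I,\quad P_0=I.\tag{1.4}$$

We ask how far the constants in such a family of bounds can be reduced, by better step sizes or by any other method. The yardstick is the best constant $\Gamma_\alpha$ available for the same regressors when $\alpha$ is known. For time averages with $\beta=\alpha$, the worst-case constant grows like the following power of $\Gamma_\alpha$.

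| Method | Exponent at $\alpha$ | Supremum over $\alpha\ge1$ |
|---|---|---|
| (1.2) with the best step sizes | $\max(2/\alpha,\ 2,\ 3-2/\alpha)$ | $3$ |
| Kalman filter (1.4) | $1+\lvert 1/2-1/\alpha\rvert$ | $3/2$ |
| Best estimator for all $\alpha\ge1$ | at most $\sqrt2$ | $\sqrt2$ |

The last row is a special case of our main result, Theorem 1, which gives a necessary and sufficient condition for a family of exponents to be achieved by one estimator. These lower bounds use bounded regressors in the plane that satisfy (1.3) with $\mu_k=(1+\|\varphi_k\|^2)^{-1}$.

Later work on (1.1) has largely concerned stability and error bounds for a given algorithm (Guo, 1994; Guo, Ljung and Wang, 1997; Jin, Zheng and Guo, 2026). Moulines, Priouret and Roueff (2005) prove minimax rates for smoothly varying autoregressions. The closest lower bound that we know is that of Chitour, Mason and Prandi (2020). They find the order of the worst decay rate and $L_2$ gain of the continuous-time gradient algorithm over a class of persistently exciting signals. That result concerns one algorithm and one norm, whereas ours cover all step sizes, all estimators and several norms together.

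Two other lines of work supply ideas used below. For banded matrices, stability in one $\ell^p$ implies stability in the others (Aldroubi, Baskakov and Krishtal, 2008; Tessera, 2010), with polynomial control of the constants (Shin and Sun, 2019). Our Lemmas 1 and 2 use their localization technique. Those results relate the optimal constants to each other, but do not determine how closely one estimator can approach all of them. Comparing two disturbances from different classes is the usual way to measure the cost of adaptation in statistics (Lepski, 1990; Cai and Low, 2005), and it guides both halves of Theorem 1.

## § 2. Main Results

Throughout, $a=\min(1,\alpha)$. The positive constants $C,c$ depend only on the moment orders and exponents under discussion, never on $r$ or on the regressors. Put
$$\langle f\rangle_\alpha=\limsup_{N\to\infty}\Big(\frac1N\sum_{n<N}\|f_n\|^\alpha\Big)^{1/\alpha}.$$

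An *estimator* $\mathcal E$ is any rule that produces $\{\hat\theta_n\}$ from the sequences $\varphi$ and $y$. It is *on-line* if $\hat\theta_n$ uses only $\varphi_i,y_i$ with $i<n$. For a deterministic sequence $\varphi$, let $A_{\mathcal E}(\alpha,\beta)$ be the least $A$ such that
$$\langle\tilde\theta\rangle_\beta\le A\langle d\rangle_\alpha\quad\text{for all }\theta,v\text{ with }\langle d\rangle_\alpha<\infty,\tag{2.1}$$
and let it be $\infty$ if there is no such $A$. Define
$$\Gamma_\alpha=\max\{1,\ \inf_{\mathcal E}A_{\mathcal E}(\alpha,\alpha)\},$$
$$R_{\mathcal E}(\alpha)=\inf\{R>0:\ \text{for some }C,\ A_{\mathcal E}(\alpha,\alpha)\le C\Gamma_\alpha^R\text{ for all }r\text{ and }\varphi\}.$$
We use the same notation for (1.2) when $\mu_n$ depends on the true $\theta$ and $v$, or on the future. The initial value $\hat\theta_0$ is a fixed vector. For $\alpha>\alpha'>0$, set
$$D=D(\alpha,\alpha')=1+a\Big(\frac1{\alpha'}-\frac1\alpha\Big).$$

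**Theorem 1.** Let $J\subset(0,\infty)$ and $R:J\to[1,\infty)$. There is an estimator with $R_{\mathcal E}(\alpha)\le R(\alpha)$ for all $\alpha\in J$ if and only if
$$R(\alpha)R(\alpha')\ge D(\alpha,\alpha')\quad\text{for all }\alpha>\alpha'\text{ in }J.\tag{2.2}$$
Under (2.2) the estimator can be taken on-line, with
$$A_{\mathcal E}(\alpha,\alpha)\le C\,\Gamma_\alpha^{R(\alpha)}(1+\log\Gamma_\alpha)^{1/\alpha},\qquad\alpha\in J.\tag{2.3}$$

**Remark 1.** Since $D>1$, no estimator has exponent 1 at two orders. The supremum of $D$ over $\alpha>\alpha'\ge\alpha_0$ is $1+1/\alpha_0$, so
$$\min_{\mathcal E}\ \sup_{\alpha\ge\alpha_0}R_{\mathcal E}(\alpha)=\sqrt{1+1/\alpha_0}.$$
In particular, no estimator has a bounded exponent over all $\alpha>0$.

**Theorem 2.** The filter (1.4) has exponent $1+|1/2-1/\alpha|$ for every $\alpha>0$. No estimator with exponent 1 at order 2 has a smaller exponent at any other order.

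**Theorem 3.** For every $\alpha>0$, every algorithm (1.2) has exponent at least
$$R_0(\alpha)=\max(2/\alpha,\ 2,\ 3-2/\alpha),$$
however its step sizes are selected. Equality holds for $\mu_n=(1+\|\varphi_n\|^2)^{-1}$.

**Remark 2.** The upper bounds in Theorems 1–3 have content only when $\Gamma_\alpha<\infty$. By Lemma 1, this requires uniform excitation. The lower bounds on the gains hold for every $\beta>0$ in (2.1), so asking for a lower moment of the error does not avoid them.

For random regressors, put $\sigma=\sup_n(Ed_n^\alpha)^{1/\alpha}$ and consider measurable estimators. Let $\bar A_{\mathcal E}(\alpha,\beta)$ be the least $A$ such that
$$\limsup_{n\to\infty}(E\|\tilde\theta_n\|^\beta)^{1/\beta}\le A\sigma$$
for all random $\theta,v$ with $E\|\theta_0\|^\alpha<\infty$ and $\sigma<\infty$. These may depend on the regressors and on additional randomness. This is the form of Theorem 1 of Chen, Guo and Zhang (1991).

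**Theorem 4.** Let $0<\beta<\alpha$. For arbitrarily large $g$, each of the following holds for suitable bounded i.i.d. regressors in $\mathbb R^2$. The regressors satisfy (1.3) with $h=1$, constant $\omega_m$ and $\mu_k=(1+\|\varphi_k\|^2)^{-1}$.

(i) Let $0<\beta'<\alpha'<\alpha$ and $1\le\eta\le D$. One on-line estimator has $\bar A(\alpha,\beta)\le Cg$, and another has $\bar A(\alpha',\beta')\le Cg^\eta$. Every estimator has $\bar A(\alpha,\beta)\ge cg^\eta$ or $\bar A(\alpha',\beta')\ge cg^D$.

(ii) One on-line estimator has $\bar A(\alpha,\beta)\le Cg$. Every algorithm (1.2) has $\bar A(\alpha,\beta)\ge cg^{R_0(\alpha)}$.

Without (1.3), two bounds that are separately achievable may be incompatible whatever the constants.

**Theorem 5.** Let $\alpha>\alpha'>0$, $\ell=1/\beta-1/\alpha>0$ and $\ell'=1/\beta'-1/\alpha'$, and suppose that $1<\ell'/\ell<D$. There is a bounded stationary regressor process in $\mathbb R^2$, a countable mixture of i.i.d. processes, with the following property. Each of $\bar A(\alpha,\beta)$ and $\bar A(\alpha',\beta')$ is finite for some on-line estimator, but no estimator makes both finite.

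For example, one may take $(\alpha,\beta)=(4,2)$ and $(\alpha',\beta')=(2,5/4)$.

The obstruction behind Theorems 1, 4(i) and 5 is that a parameter moving a little at every step can produce the same output as a distant parameter that jumps rarely. The next proposition, proved in the Appendix, makes this quantitative.

**Proposition 1.** Let $\alpha>\alpha'>0$ and $1\le\eta\le D$. Let $t\ge1$ be an integer and $g=t^{1/a}$. There is a periodic sequence $\varphi$ in $\mathbb R^2$ with $\Gamma_\alpha\le Cg$ and $\Gamma_{\alpha'}\le Cg^\eta$ such that, for every estimator and all $\beta,\beta'>0$,
$$A_{\mathcal E}(\alpha,\beta)\ge cg^\eta\quad\text{or}\quad A_{\mathcal E}(\alpha',\beta')\ge cg^D.\tag{2.4}$$

The upper bounds rest on a local observability inequality. For a nonnegative sequence $f$ and $1\le m\le n$, write, suppressing $n$,
$$|f|_{\alpha,m}=\Big(\frac1m\sum_{j=1}^mf_{n-j}^\alpha\Big)^{1/\alpha}.$$
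With $K_\alpha=2^{1+1/\alpha}$ and $\alpha\ge\alpha'$, we have the elementary inequalities
$$|f|_{\alpha',m}\le|f|_{\alpha,m}\le m^{1/\alpha'-1/\alpha}|f|_{\alpha',m},\tag{2.5}$$
$$|f+f'|_{\alpha,m}\le K_\alpha\max(|f|_{\alpha,m},|f'|_{\alpha,m}),\tag{2.6}$$
$$\sum_{j=1}^mf_{n-j}\le m^{1/a}|f|_{\alpha,m}.\tag{2.7}$$
The right side of (2.7) is nondecreasing in $m$. Inequality (2.6) also holds for $\langle\cdot\rangle_\alpha$ and for moments of random variables.

A *path* is any sequence $z$ in $\mathbb R^r$. Put
$$\rho_k(z)=\big((\varphi_k^\tau z_k)^2+\|z_{k+1}-z_k\|^2\big)^{1/2}.$$
Let $m_n(\alpha)$ be the least $m\in\{1,\dots,n\}$ such that
$$\|z_n\|\le2m^{1/a}|\rho(z)|_{\alpha,m}\quad\text{for every path }z,\tag{2.8}$$
or $\infty$ if there is none. It depends only on $\varphi_0,\dots,\varphi_{n-1}$. Let $m(\alpha)=\limsup_nm_n(\alpha)$. If this is finite, then (2.8) holds with $m=m(\alpha)$ for all large $n$.

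**Lemma 1.** For every regressor sequence, $m(\alpha)^{1/a}\le C\Gamma_\alpha$.

**Lemma 2.** Suppose $m=m(\alpha)<\infty$. Put $\kappa=\max(2,3-2/\alpha)$, $L=4m^{\kappa/a}$ and $H=L/m$. For all large $n$ and all paths $z$,
$$\|z_n\|^2\le H\sum_{j=1}^m\rho_{n-j}(z)^2.\tag{2.9}$$
Moreover, $m(2)\le2\sqrt L$.

Note that $R_0(\alpha)=\kappa/a$, and that $L\le C\Gamma_\alpha^\kappa$ by Lemma 1.

The remaining lemmas concern regressors $\varphi_n=(1,s_n)^\tau$ with $0\le s_n\le2$. As usual, $\Phi(i,i)=I$ and $\Phi(n+1,i)=(I-\mu_n\varphi_n\varphi_n^\tau)\Phi(n,i)$.

**Lemma 3.** Let $k\le n-2$ and $|s_{k+1}-s_k|\ge\delta>0$. If $\hat\theta_n$ solves $\varphi_k^\tau\hat\theta_n=y_k$ and $\varphi_{k+1}^\tau\hat\theta_n=y_{k+1}$, then
$$\|\tilde\theta_n\|^\alpha\le C\big(\delta^{-\alpha}+(n-k)^{\alpha/a-1}\big)\sum_{i=k}^{n-1}d_i^\alpha.\tag{2.10}$$
If such a $k$ occurs among every $t$ consecutive indices, then
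$$\Gamma_\alpha\le CG,\qquad G=\max(t^{1/\alpha}/\delta,\ t^{1/a}).\tag{2.11}$$

**Lemma 4.** Let $s_n\in\{0,s\}$ with $0<s\le1$, and let $u=(0,1)^\tau$. For any step sizes allowed in (1.2),
$$u^\tau\Phi(n,i)u\ge\exp\{-s^2(N+2)/2\},$$
where $N$ is the number of $k\in[i,n)$ with $s_{k+1}\ne s_k$.

**Lemma 5.** Let $\{s_n\}$ be i.i.d. with $P(|s_1-s_0|\ge\delta)\ge1/(2t)$ for an integer $t\ge1$. There are an on-line estimator and events $\Omega_n$, determined by the regressors, such that $P(\Omega_n)\to0$ and
$$\big(E\|\tilde\theta_n-\theta_0I_{\Omega_n}\|^\beta\big)^{1/\beta}\le CG\sigma,\qquad n\ge2,\quad 0<\beta<\alpha.\tag{2.12}$$
Here $G$ is as in (2.11). In particular, $\bar A(\alpha,\beta)\le CG$.

The lemmas are proved in Section 4.

## § 3. Proof of Theorems

**Proof of Theorem 1.** *Necessity.* Suppose $R(\alpha)R(\alpha')<D$, and choose $\eta$ with $R(\alpha)<\eta<D/R(\alpha')$. Then $1<\eta<D$. On the sequences of Proposition 1, an estimator with $R_{\mathcal E}\le R$ would have $A_{\mathcal E}(\alpha,\alpha)=o(g^\eta)$ and $A_{\mathcal E}(\alpha',\alpha')=o(g^D)$ as $g\to\infty$. This contradicts (2.4).

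*Sufficiency.* Fix $n$ and let $J_n=\{\alpha\in J:m_n(\alpha)<\infty\}$. If $J_n$ is empty, put $\hat\theta_n=0$. For $\alpha\in J_n$, define
$$b_\alpha=2K_\alpha m_n(\alpha)^{1/a},\qquad T_\alpha=b_\alpha^{R(\alpha)},\qquad N_\alpha(f)=T_\alpha\max_{1\le k\le\min(n,T_\alpha)}|f|_{\alpha,k}.$$
Then $m_n(\alpha)\le b_\alpha\le T_\alpha$. We claim that for all $\alpha,\alpha'\in J_n$,
$$\rho(z)\le f+f'\quad\Longrightarrow\quad\|z_n\|\le\max\{N_\alpha(f),N_{\alpha'}(f')\}.\tag{3.1}$$
By symmetry we may assume $\alpha\ge\alpha'$. Write $m=m_n(\alpha)$ and $m'=m_n(\alpha')$.

Suppose first that $b_{\alpha'}\le T_\alpha$. Then $m'\le b_{\alpha'}\le\min(T_\alpha,T_{\alpha'})$. Applying (2.8) at order $\alpha'$, and then (2.6) and (2.5), gives
$$\|z_n\|\le b_{\alpha'}\max\{|f|_{\alpha,m'},|f'|_{\alpha',m'}\}.$$
This proves (3.1) in this case.

Suppose next that $b_{\alpha'}>T_\alpha$. Then $\alpha>\alpha'$, and (2.2) together with $b_\alpha^a\ge m$ gives
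$$T_{\alpha'}\ge b_\alpha^{R(\alpha)R(\alpha')}\ge b_\alpha^D\ge b_\alpha m^{1/\alpha'-1/\alpha}.$$
In particular, $m\le\min(T_\alpha,T_{\alpha'})$. Applying (2.8) at order $\alpha$, and then (2.6) and (2.5), gives
$$\|z_n\|\le\max\{b_\alpha|f|_{\alpha,m},\ b_\alpha m^{1/\alpha'-1/\alpha}|f'|_{\alpha',m}\}.$$
So (3.1) holds in this case too.

For a candidate path $x$, define the residuals
$$e_k(x)=\big((y_k-\varphi_k^\tau x_k)^2+\|x_{k+1}-x_k\|^2\big)^{1/2},\qquad k<n.$$
Then $e(\theta)=d$ and $\rho(x-x')\le e(x)+e(x')$. Let $S$ be the infimum of $N_\alpha(e(x))$ over all $\alpha\in J_n$ and all paths $x$. Choose a minimizing sequence $(\alpha_i,x^i)$. By (3.1), the vectors $x_n^i$ are bounded, and we take $\hat\theta_n$ to be one of their limit points. Only data before time $n$ have been used.

Apply (3.1) to $z=\theta-x^i$ and pass to the limit. For every $\alpha\in J_n$ this gives
$$\|\tilde\theta_n\|\le\max\{N_\alpha(d),S\}=N_\alpha(d).$$
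Now let $\Gamma_\alpha<\infty$ and put $T=(2K_\alpha m(\alpha)^{1/a})^{R(\alpha)}$. By Lemma 1, $T\le C\Gamma_\alpha^{R(\alpha)}$. For large $n$ we have $\alpha\in J_n$ and $T_\alpha\le T$, so
$$\|\tilde\theta_n\|^\alpha\le T^\alpha\sum_{1\le j\le T}\frac{d_{n-j}^\alpha}{j}.$$
Averaging over $n$ gives (2.3), and hence $R_{\mathcal E}\le R$. Q.E.D.

The next two proofs use a standard fact. Let $f,f'$ be nonnegative sequences, $0<\lambda<1$ and $q>0$. Then
$$f_n\le O(\lambda^n)+\sum_{j<n}\lambda^jf'_{n-1-j}\quad\Longrightarrow\quad\langle f\rangle_q\le C(1-\lambda)^{-\max(1,1/q)}\langle f'\rangle_q.\tag{3.2}$$
For $q\ge1$ this follows from Minkowski's inequality. For $q<1$ it follows from subadditivity of the $q$-th power and $1-\lambda^q\ge q(1-\lambda)$.

**Proof of Theorem 2.** Assume $\Gamma_\alpha<\infty$ and put $p=4m(2)$. Lemmas 1 and 2 give $p\le C\Gamma_\alpha^{\kappa/2}$.

Given any $z_n$, define a path backwards by $z_k=\bar P_kP_{k+1}^{-1}z_{k+1}$. Then $z_{k+1}-z_k=P_{k+1}^{-1}z_{k+1}$, and therefore
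$$z_{k+1}^\tau P_{k+1}^{-1}z_{k+1}=z_k^\tau\bar P_k^{-1}z_k+\|z_{k+1}-z_k\|^2=z_k^\tau P_k^{-1}z_k+\rho_k(z)^2.$$
Summing and using (2.8) at order 2, we get $z_n^\tau P_n^{-1}z_n\ge\|z_n\|^2/p$ for large $n$. Thus $\bar P_n\le P_n\le pI$ for large $n$.

Following Guo (1990), consider $V_n=\tilde\theta_n^\tau P_n^{-1}\tilde\theta_n$. The vector
$$\bar e=\theta_n-\hat\theta_{n+1}=\bar P_n(P_n^{-1}\tilde\theta_n-\varphi_nv_n)$$
satisfies
$$\bar e^\tau\bar P_n^{-1}\bar e=V_n+v_n^2-\frac{(\varphi_n^\tau\tilde\theta_n+v_n)^2}{1+\varphi_n^\tau P_n\varphi_n}\le V_n+v_n^2.$$
For positive definite $X,Y$ one has
$$(x+x')^\tau(X+Y)^{-1}(x+x')\le x^\tau X^{-1}x+x'^\tau Y^{-1}x'.$$
Apply this to $\tilde\theta_{n+1}=\bar e+w_{n+1}$, with $X=\bar P_n+I/2$ and $Y=I/2$. For large $n$ we have $X\ge(1+1/(2p))\bar P_n$, and so
$$V_{n+1}\le\frac{2p}{2p+1}V_n+2d_n^2.$$
Since $\|\tilde\theta_n\|^2\le pV_n$, (3.2) with $q=\alpha/2$ yields
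$$A(\alpha,\alpha)\le Cp^{\max(1,\,1/2+1/\alpha)}\le C\Gamma_\alpha^{1+|1/2-1/\alpha|}.$$

For the lower bound at order 2, take $s_n=s\cdot(n\bmod2)$ with $s$ small. The path $z_n=(-s_n,1)^\tau$ has $\rho_k(z)=s$, so Lemmas 1 and 3 give $c/s\le\Gamma_2\le C/s$. Thus $\Gamma_2$ takes arbitrarily large finite values, and every estimator has exponent at least 1 at order 2.

For $\alpha\ne2$, apply Theorem 1 with $J=\{2,\alpha\}$ and $R(2)=1$. It shows that $R_{\mathcal E}(2)=1$ forces $R_{\mathcal E}(\alpha)\ge1+|1/2-1/\alpha|$. Q.E.D.

**Proof of Theorem 3.** The error of (1.2) obeys
$$\tilde\theta_{n+1}=(I-\mu_n\varphi_n\varphi_n^\tau)\tilde\theta_n+w_{n+1}-\mu_n\varphi_nv_n.\tag{3.3}$$

*Lower bound.* For an integer $g\ge1$, put
$$(t,s)=(g,\ g^{1/\alpha-1})\ \text{ if }\alpha\ge2,\qquad(t,s)=(1,\ 1/g)\ \text{ if }\alpha<2.\tag{3.4}$$
Take $s_n=s\cdot(\lfloor n/t\rfloor\bmod2)$. Then (2.11) gives $\Gamma_\alpha\le Cg$.

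Let $\Lambda=\lceil t/s^2\rceil$, so that $g^\kappa\le\Lambda\le2t/s^2$. In $\Lambda$ steps, $s_n$ changes at most $2/s^2+1$ times. By Lemma 4, $u^\tau\Phi(n,i)u$ is always positive, and it is at least $e^{-3}$ when $n-i<\Lambda$.

Take $\theta_0=\hat\theta_0$ and $v=0$, so that $\tilde\theta_n=\sum_{i=1}^n\Phi(n,i)w_i$.

If $\alpha\ge1$, let $w_i=u$ for all $i$. Then $\langle d\rangle_\alpha=1$, and $\|\tilde\theta_n\|\ge e^{-3}\Lambda$ for $n\ge\Lambda$.

If $\alpha<1$, let $w_i=u$ when $\Lambda$ divides $i$, and $w_i=0$ otherwise. Then $\langle d\rangle_\alpha=\Lambda^{-1/\alpha}$, and $\|\tilde\theta_n\|\ge e^{-3}$ for $n\ge\Lambda$.

In both cases, whatever step sizes are used,
$$A(\alpha,\beta)\ge e^{-3}\Lambda^{1/a}\ge e^{-3}g^{R_0(\alpha)}\quad\text{for all }\beta>0.$$

*Upper bound.* Let $\mu_k=(1+\|\varphi_k\|^2)^{-1}$ and $\Gamma_\alpha<\infty$, and use the notation of Lemma 2. As in Lemma 1 of Chen, Guo and Zhang (1991), we compute the energy lost by a solution $x$ of the homogeneous part of (3.3). Such a solution satisfies $x_k=(I+\varphi_k\varphi_k^\tau)x_{k+1}$, so
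$$\|x_k\|^2-\|x_{k+1}\|^2=2(\varphi_k^\tau x_{k+1})^2+\|x_{k+1}-x_k\|^2.$$
Apply (2.9) to the shifted path $z_k=x_{k+1}$. For large $n$ this gives
$$\|x_{n+1}\|^2\le H\big(\|x_{n-m}\|^2-\|x_{n+1}\|^2\big).$$
Hence $\|\Phi(n+1,n-m)\|^2\le H/(H+1)$. Each factor of $\Phi$ has norm at most 1, and $(H+1)(m+1)\le4L$. Therefore
$$\|\Phi(n,i)\|\le2e^{-(n-i)/(8L)}$$
for all large $i$ and all $n\ge i$. The input in (3.3) has norm at most $2d_n$. So (3.2) gives $A(\alpha,\alpha)\le CL^{1/a}\le C\Gamma_\alpha^{R_0(\alpha)}$. Q.E.D.

**Proof of Theorem 4.** Let $B_n,\varepsilon_n$, $n\ge0$, be independent $\{0,1\}$-valued variables with $P(B_n=1)=1/(2t)$ and $P(\varepsilon_n=1)=1/2$. Put
$$\varphi_n=(1,s_n)^\tau,\qquad s_n=sB_n+s'\varepsilon_n.\tag{3.5}$$
For $s>0$ the variable $s_n$ is not constant, so $E[\varphi_n\varphi_n^\tau/(1+\|\varphi_n\|^2)]$ is positive definite. This gives (1.3) for the filtration generated by the regressors.

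(i) For an integer $t\ge1$, choose
$$g=t^{1/a},\qquad s=t^{1/\alpha}/g,\qquad s'=\tfrac12g^{-\eta}.\tag{3.6}$$
Then $2s'\le s\le1$ and $st^{-1/\alpha'}=g^{-D}$.

A change of $B_n$ has probability between $1/(2t)$ and $1/t$, and it moves $s_n$ by at least $s/2$. A change of $\varepsilon_n$ has probability $1/2$, and it moves $s_n$ by at least $s'$. Apply Lemma 5 at order $\alpha$ with $\delta=s/2$. Apply it also at order $\alpha'$ with $\delta=s'$ and with 1 in place of $t$. This gives the two upper bounds.

Now consider the two systems with $v=0$ and parameters
$$\theta_n=(s'\varepsilon_n,\ 0)^\tau,\qquad\theta'_n=(-sB_n,\ 1)^\tau.\tag{3.7}$$
Both have output $y_n=s'\varepsilon_n$, so they receive the same estimates. Their disturbances satisfy $d_n\le s'$ and $(Ed_n'^{\,\alpha'})^{1/\alpha'}\le g^{-D}$. Since $\|\theta_n-\theta'_n\|\ge1$,
$$1\le K_{\min(\beta,\beta')}\max\big\{(E\|\tilde\theta_n\|^\beta)^{1/\beta},\ (E\|\tilde\theta'_n\|^{\beta'})^{1/\beta'}\big\}.\tag{3.8}$$
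Letting $n\to\infty$ proves the alternative.

(ii) Take $s'=0$, with $t,s$ as in (3.4) and $\Lambda=\lceil t/s^2\rceil$. Lemma 5 gives the upper bound.

The mean number of changes of $s_k$ in $\Lambda$ steps is at most $\Lambda/t\le2/s^2$. With probability at least $1/2$, there are therefore at most $4/s^2$ changes in the $\Lambda$ steps before time $n$. On this event, Lemma 4 gives $u^\tau\Phi(n,i)u\ge e^{-3}$ whenever $n-i<\Lambda$.

Use the disturbances from the proof of Theorem 3. When $\alpha<1$, shift the impulses by an independent uniform phase modulo $\Lambda$, so that $Ed_n^\alpha=1/\Lambda$. The same computation gives $\bar A(\alpha,\beta)\ge2^{-1/\beta}e^{-3}g^{R_0(\alpha)}$. Q.E.D.

**Proof of Theorem 5.** Choose $\nu\in(\ell'/D,\ell)$, and then $\eta$ with $\ell<\eta\nu<\ell'$. Then $1<\eta<D$.

Let $t_j=2^j$ and $g_j=t_j^{1/a}$. Let $Z$ be a random index with $P(Z=j)=p_j$ proportional to $g_j^{-1/\nu}$. Given $Z=j$, use (3.5)–(3.6) with $t=t_j$, and add a constant $o_j\in[0,1/2]$ to $s_n$. Choose these constants successively so that the finite ranges of $s_n$ for different $j$ are disjoint. Then $\varphi_0$ reveals $Z$.

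On $\{Z=j\}$, use the first estimator of Theorem 4(i). Conditioning on this event increases $\sigma$ by a factor of at most $p_j^{-1/\alpha}$. Let $\Omega_n$ coincide on each $\{Z=j\}$ with the event of Lemma 5. Then (2.12) gives
$$E\|\tilde\theta_n-\theta_0I_{\Omega_n}\|^\beta\le C\sigma^\beta\sum_j(g_jp_j^\ell)^\beta.$$
The series converges because $\ell>\nu$. Also $E\|\theta_0I_{\Omega_n}\|^\beta\to0$, because $P(\Omega_n)\to0$. Hence $\bar A(\alpha,\beta)<\infty$. In the same way, the second estimator has $\bar A(\alpha',\beta')<\infty$, because $\ell'>\eta\nu$.

Now take any estimator and fix $j$. On $\{Z=j\}$, use the systems (3.7), with $o_j$ subtracted from the first coordinate of $\theta'_n$. Off this event, let both parameters vanish. The outputs again agree, and the two disturbance levels are at most $s'p_j^{1/\alpha}$ and $g_j^{-D}p_j^{1/\alpha'}$. Applying (3.8) conditionally on $Z=j$ gives
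$$\bar A(\alpha,\beta)\ge cg_j^\eta p_j^\ell\quad\text{or}\quad\bar A(\alpha',\beta')\ge cg_j^Dp_j^{\ell'}.$$
Both right sides tend to infinity with $j$, since $\ell<\eta\nu$ and $\ell'<D\nu$. Q.E.D.

## § 4. Proof of Lemmas

**Proof of Lemma 1.** Since $\Gamma_\alpha\ge1$, it suffices to prove $\Gamma_\alpha\ge cm^{1/a}$ for each integer $m$ with $4\le m<m(\alpha)$. For such an $m$, (2.8) fails at infinitely many $n\ge m$. At each of them there is a path with
$$\|z_n\|=1,\qquad|\rho(z)|_{\alpha,m}<\tfrac12m^{-1/a}.$$
By (2.7), $1/2\le\|z_k\|\le3/2$ for $n-m\le k\le n$.

Define a cut-off $\chi$ that vanishes outside $n-m<k<n$. Inside this interval, put $\chi_k=\frac2m\min(k-n+m,\,n-k)$ if $\alpha\ge1$, and $\chi_k=1$ if $\alpha<1$. In both cases $0\le\chi_k\le1$, and $\chi_k\ge1/2$ for at least $m/4$ indices. The sequence $f_k=|\chi_{k+1}-\chi_k|$ satisfies $|f|_{\alpha,m}\le(2/m)^{1/a}$.

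Let $\zeta_k=\chi_kz_k$. Then $\rho_k(\zeta)\le\rho_k(z)+\frac32f_k$ for $n-m\le k<n$, and $\rho_k(\zeta)=0$ for all other $k$. Consequently,
$$\sum_k\rho_k(\zeta)^\alpha\le Cm^{-\alpha/a}\sum_k\|\zeta_k\|^\alpha.\tag{4.1}$$

Choose such times $n_i$ with $n_1>2m$ and $n_{i+1}\ge2n_i$. Their windows are disjoint. Rescale the $i$-th path $\zeta$ so that $\sum_k\|\zeta_k\|^\alpha=n_i$, and let $\theta$ be the sum of these paths. Then $\langle\theta\rangle_\alpha\ge1$. The windows that meet $[0,N)$ have $\sum n_i\le4N$, so (4.1) gives $\langle\rho(\theta)\rangle_\alpha\le Cm^{-1/a}$.

The two systems with parameters $\pm\theta_n$ and noises $\mp\varphi_n^\tau\theta_n$ both have $y=0$ and $d=\rho(\theta)$. Their errors differ by $2\theta$. Every estimator therefore satisfies $2\le CA_{\mathcal E}(\alpha,\alpha)\,m^{-1/a}$. Q.E.D.

**Proof of Lemma 2.** By (2.5),
$$|\rho|_{\alpha,m}^2\le m^{-\min(1,2/\alpha)}\sum_{j=1}^m\rho_{n-j}^2.$$
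Since $2/a-\min(1,2/\alpha)=\kappa/a-1$, squaring (2.8) gives (2.9).

Let $q=\lceil\sqrt L/m\rceil$ and $M=qm$. As $L\ge4m^2$, we have $\sqrt L\le M\le2\sqrt L$. For large $n$, split $[n-M,n)$ into $q$ blocks of length $m$, and put $W=\sum_{j=1}^M\rho_{n-j}(z)^2$. Some block $[k-m,k)$ contributes at most $W/q$ to $W$. By (2.9),
$$\|z_k\|^2\le HW/q=LW/M\le MW.$$
The Schwarz inequality gives $\|z_n-z_k\|\le\sqrt{MW}$. Hence $\|z_n\|\le2\sqrt{MW}=2M|\rho(z)|_{2,M}$, and so $m(2)\le M$. Q.E.D.

**Proof of Lemma 3.** The vector $e=\theta_{k+1}-\hat\theta_n$ satisfies
$$\varphi_k^\tau e=\varphi_k^\tau w_{k+1}-v_k,\qquad\varphi_{k+1}^\tau e=-v_{k+1}.$$
The matrix of this system has entries in $[0,2]$ and determinant of modulus at least $\delta$. Thus $\|e\|\le C(d_k+d_{k+1})/\delta$. Also $\|\theta_n-\theta_{k+1}\|\le\sum_{i=k+1}^{n-1}d_i$. Together with (2.7), these bounds give (2.10).

Under the last hypothesis we can choose $n-k\le t+1$ for all large $n$. Averaging (2.10) over $n$ then gives (2.11). Q.E.D.

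**Proof of Lemma 4.** Let $u_k=(-s_k,1)^\tau/\sqrt{1+s_k^2}$, a unit vector orthogonal to $\varphi_k$. Its two possible values, one of which is $u$, generate a convex cone $\mathcal C$ of angle $\psi=\arctan s$. For $x\in\mathcal C$, the inner product of $x$ with either generator is at least $\|x\|\cos\psi$.

The matrix $I-\mu_k\varphi_k\varphi_k^\tau$ is a convex combination of $I$ and $u_ku_k^\tau$. It therefore maps $\mathcal C$ into itself and preserves the component along $u_k$. So $x_k=\Phi(k,i)u$ stays in $\mathcal C$, and $u_k^\tau x_{k+1}=u_k^\tau x_k$.

When $s_{k+1}=s_k$, this says that $u_{k+1}^\tau x_{k+1}=u_k^\tau x_k$. Otherwise,
$$u_{k+1}^\tau x_{k+1}\ge\|x_{k+1}\|\cos\psi\ge u_k^\tau x_k\cos\psi.$$
At the two ends, $u_i^\tau x_i\ge\cos\psi$ and $u^\tau x_n\ge u_n^\tau x_n\cos\psi$. Hence $u^\tau x_n\ge(\cos\psi)^{N+2}$. Finally, $\cos\psi=(1+s^2)^{-1/2}\ge e^{-s^2/2}$. Q.E.D.

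**Proof of Lemma 5.** Use the estimate of Lemma 3 with the last $k\le n-2$ for which $|s_{k+1}-s_k|\ge\delta$. Let $\Omega_n$ be the event that there is no such $k$. On $\Omega_n$, put $k=0$ and $\hat\theta_n=0$. In either case, $X_n=\tilde\theta_n-\theta_0I_{\Omega_n}$ obeys the bound (2.10).

Disjoint pairs of consecutive regressors are independent. Therefore $P(\Omega_n)\to0$, and
$$P(n-k>j)\le\Big(1-\frac1{2t}\Big)^{\lfloor j/2\rfloor}\le2e^{-j/(4t)}.$$
For $i\ge1$, let $F_i=\{(i-1)t<n-k\le it\}$. Then $P(F_i)\le Ce^{-i/4}$. On $F_i$, enlarge the sum in (2.10) to the last $\min(it,n)$ indices. This gives
$$E\big[\|X_n\|^\alpha I_{F_i}\big]\le Ci^{\alpha/a}(G\sigma)^\alpha.$$
By the Hölder inequality,
$$E\|X_n\|^\beta\le C(G\sigma)^\beta\sum_{i\ge1}i^{\beta/a}e^{-i(1-\beta/\alpha)/4},$$
which proves (2.12). The last assertion follows because $E\|\theta_0I_{\Omega_n}\|^\beta\to0$. Q.E.D.

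## § 5. Conclusion

Under conditional richness, one LMS-like algorithm gives error bounds for disturbance moments of every order. No algorithm can make all the constants in these bounds nearly optimal for all such regressors. For time averages with $\beta=\alpha$, condition (2.2) describes the unavoidable compromise exactly. Over $\alpha\ge1$, step sizes alone cannot bring the exponent below 3, the Kalman filter reaches $3/2$, and $\sqrt2$ is the limit for all estimators.

The estimator that attains $\sqrt2$ is defined by an optimization, and we make no claim about its computational cost. We have not decided whether the logarithm in (2.3) can be removed. For moments in expectation we have proved the lower bounds, but not matching upper bounds for general random regressors.

## Appendix

**Proof of Proposition 1.** Use the regressors (3.5) and the constants (3.6), with the deterministic sequences
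$$B_n=\lfloor n/t\rfloor\bmod2,\qquad\varepsilon_n=n\bmod2.$$
Every increment of $s_n$ has modulus at least $s'$. Among any $t$ consecutive increments, one has modulus at least $s/2$. By (2.11),
$$\Gamma_\alpha\le C\max(t^{1/\alpha}/s,\ t^{1/a})=Cg,\qquad\Gamma_{\alpha'}\le C/s'\le Cg^\eta.$$
The two systems (3.7) have the same output, and
$$\langle d\rangle_\alpha=s'=\tfrac12g^{-\eta},\qquad\langle d'\rangle_{\alpha'}=st^{-1/\alpha'}=g^{-D}.$$
The second coordinates of their parameters differ by 1 at every time. Hence every estimator satisfies
$$1\le K_{\min(\beta,\beta')}\max\{\langle\tilde\theta\rangle_\beta,\ \langle\tilde\theta'\rangle_{\beta'}\}\le C\max\{A_{\mathcal E}(\alpha,\beta)g^{-\eta},\ A_{\mathcal E}(\alpha',\beta')g^{-D}\},$$
which is (2.4). Q.E.D.
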